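\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Residual Sets of Constructive RNNs: A Short Proof and a Correction by Direct Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the signum compensation of a zeroing neural network is smoothed to avoid chattering, the computing error reaches only a residual set. The robustness theorem of Sun, Li and Wang describes this set for five rectifying actions with a positive linear gain, in terms of auxiliary parameters that are left to be specified. In this paper, the theorem is proved with specified parameters, for all five actions at once, by one inequality and one integration. The convergence time is bounded independently of the initial error. For a constant disturbance bound, the same argument determines all parameters for which the theorem holds, together with the exact worst-case time. The original proof asserts more, namely that any splitting of the gains may be used. This stronger assertion is false. A counterexample is given, and corrected radii are derived that are valid for every splitting and retain the original time estimates.
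\end{abstract}

\end{frontmatter}

\section{Introduction}

Zeroing neural networks solve a time-variant equation by prescribing the dynamics of its error \cite{zhang02}. Since the solution moves, the error should become small by a known time and stay small under disturbances.

For undisturbed scalar dynamics, the settling time is the integral of the reciprocal of the speed. This observation goes back to Haimo \cite{haimo86}. Fixed-time stability, in which the settling time is bounded over all initial states, was developed in \cite{polyakov12}. In \cite{aldana19}, the integral was evaluated for double-power systems, and bounded disturbances were rejected by a signum term using the Lyapunov function $|e|$. State-dependent exponents were studied in \cite{moulay22}.

Replacing the signum term by a continuous one leads to ultimate boundedness, as in the work of Corless and Leitmann \cite{corless81}. The usual tool is a scalar differential inequality outside a ball \cite[Sections 3.4 and 4.8]{khalil02}. Residual radii defined by the root of a scalar equation are also in use; see \cite{vu26} for a recent example.

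Sun, Li and Wang \cite{sun24} combined these ingredients in their error recurrence system (ERS). Their main robustness result, \cite[Theorem 7]{sun24}, gives residual sets for one double-power and four power-exponential actions. Its proof passes from $e^2$ to $|e|$, splits each gain in turn, and invokes a stabilization lemma and four settling-time theorems. One step of that proof is incorrect. We know of no other proof and of no earlier correction.

In this paper, we differentiate $|e|$ directly and keep the disturbance term in its exact form. The result is Theorem~\ref{thm.main}, from which the statement of \cite[Theorem 7]{sun24}, with its parameters specified, follows in a few lines (Theorem~\ref{thm.source}). The proof needs no auxiliary lemma, no settling-time formula and no distinction between the actions. The parameters cannot be chosen freely, and for a constant disturbance bound we determine exactly which ones are admissible. Section~\ref{sec.split}, which is not needed for this proof, gives corrected radii for free choices. The technique is the classical one of \cite{haimo86,khalil02}. The contribution is its application here, with the resulting criterion and correction.

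\section{Error recurrence systems under uncertainty}

Let $e$ be any component of the computing error, with $e(0)=e_0$. With the smooth compensation of \cite{sun24}, it obeys
\begin{equation}\label{ers}
\dot e=-g(|e|)\sgn(e)-\frac{\varpi^2e}{\varpi|e|+\varepsilon}+w,
\qquad |w|\le\varpi,
\end{equation}
where $\varepsilon>0$, and the bound $\varpi>0$ may depend on time and on the error. A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{ers} at almost every time with $e\ne0$. Nothing is required where $e=0$, and uniqueness is not assumed.

The rectifying action is described by $g$. Throughout, the gains $\rho,\kappa,\kappa_1,\kappa_2$ and the transition state $e^*$ are positive, $0<\gamma_1<1<\gamma_2$, and $0<\delta<1$. The double-power action is
\begin{equation}\label{dp}
g(x)=\rho x+\kappa_1x^{\gamma_1}+\kappa_2x^{\gamma_2},
\end{equation}
for which we set $e^*=1$. The power-exponential actions are
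\begin{equation}\label{pe}
g(x)=\rho y+\kappa y^{\gamma(y)},\qquad y=x/e^*,
\end{equation}
with one of the following exponents:
\begin{itemize}
\item[E1.] $\gamma=\gamma_1$ on $(0,1)$ and $\gamma=\gamma_2$ on $[1,\infty)$.
\item[E2.] $\gamma=\gamma_1$ on $(0,\delta]$, $\gamma=\gamma_2$ on $[1,\infty)$, and $\gamma$ is affine on $[\delta,1]$.
\item[E3.] $\gamma=\gamma_1$ on $(0,1]$, $\gamma=\gamma_2$ on $[1+\delta,\infty)$, and $\gamma$ is affine on $[1,1+\delta]$.
\item[E4.] $\gamma(y)=(\alpha+\beta y^{2m})/(1+y^{2m})$, with $0\le\alpha<1$, $\beta>2$ and $m$ a positive integer.
\end{itemize}
The affine pieces are written in \cite{sun24} with $e$ in place of $|e|$. We use $|e|$, as the continuity asserted there requires.

The main proof uses only the following evident properties. Each $g$ is locally Lipschitz on $(0,\infty)$, satisfies $g(x)>\rho x/e^*$, and is at least a positive multiple of $x^p$ for some $p>1$ and all large $x$. (For E1, note that $y^{\gamma(y)}=\max\{y^{\gamma_1},y^{\gamma_2}\}$.)

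Theorem 7 of \cite{sun24} states that the error converges in finite time to the set $|e|\le\Delta$, where
\begin{equation}\label{printed}
\frac{\Delta}{e^*}=
\begin{cases}
\min\Big\{\frac{2\varepsilon}{\rho''},\big(\frac{2\varepsilon}{\kappa_1''}\big)^{1/\gamma_1},\big(\frac{2\varepsilon}{\kappa_2''}\big)^{1/\gamma_2}\Big\}&\text{for \eqref{dp}},\\[6pt]
\min\Big\{\frac{2\varepsilon}{\rho''},\big(\frac{2\varepsilon}{\kappa''}\big)^{1/\gamma_1},\big(\frac{2\varepsilon}{\kappa''}\big)^{1/\gamma_2}\Big\}&\text{for E1--E3},\\[6pt]
\min\Big\{\frac{2\varepsilon}{\rho''},\big(\frac{2\varepsilon}{\kappa''}\big)^{2/\beta},\big(\frac{2\varepsilon}{\kappa''\exp(-\beta/(2m\mathrm e))}\big)^{1/\alpha}\Big\}&\text{for E4},
\end{cases}
\end{equation}
and the positive double-primed parameters are ``to be specified''. Here $\mathrm e$ is Euler's number. For $\alpha=0$, the last entry is undefined and is omitted.

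\section{ERS analysis: Residual sets by direct integration}

\subsection{A single criterion for all actions}

Put $\eta=\varepsilon/\sup\varpi$, with $\eta=0$ if $\varpi$ is unbounded, and define
\[
h(x)=g(x)-\frac{\varepsilon}{x+\eta},\qquad x>0 .
\]

\begin{theorem}\label{thm.main}
Consider ERS \eqref{ers} with any of the five actions, and let $R>0$.

i) If $h>0$ on $[R,\infty)$, then every solution satisfies $|e(t)|\le R$ for all $t\ge t_R(e_0)$, where
\begin{equation}\label{time}
t_R(e_0)=\int_R^{\max\{R,|e_0|\}}\frac{dx}{h(x)}\le\int_R^\infty\frac{dx}{h(x)}<\infty .
\end{equation}

ii) Let $\varpi$ be constant. If the condition in i) holds, then $t_R(e_0)$ is the entry time for $w\equiv\varpi\sgn(e_0)$. If it fails, then $w\equiv\varpi$ gives a solution with $e(t)>R$ for all $t\ge0$.
\end{theorem}

{\bf Proof.}
Let $x=|e|$. At almost every time with $x>0$,
\begin{equation}\label{key}
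\dot x\le-g(x)-\frac{\varpi^2x}{\varpi x+\varepsilon}+\varpi
=-g(x)+\frac{\varepsilon}{x+\varepsilon/\varpi}\le-h(x).
\end{equation}

i) By \eqref{key}, $x$ decreases on every interval on which it exceeds $R$, so it cannot leave $[0,R]$. Hence, if $x(t)>R$, then $x>R$ throughout $[0,t]$, and
\[
t\le\int_0^t\frac{-\dot x}{h(x)}\,d\tau=\int_{x(t)}^{|e_0|}\frac{d\sigma}{h(\sigma)}<t_R(e_0).
\]
The last integral in \eqref{time} is finite because $h$ is continuous, positive, and grows at least like $x^p$ with $p>1$.

ii) For these disturbances, $\dot x=-h(x)$ until $e$ vanishes, which gives the first claim. If the condition fails, then $h$ has a largest zero $R_*\ge R$, since $h(x)\to\infty$. The solution of $\dot e=-h(e)$ from $e_0>R_*$ decreases. As $h$ is locally Lipschitz, it never meets the equilibrium $R_*$.
\QED

The theorem of Sun, Li and Wang now follows.

\begin{theorem}\label{thm.source}
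Consider ERS \eqref{ers} with any of the five actions and any $\varepsilon>0$, and let $\Delta$ be given by \eqref{printed}.

i) Choose any $R\ge R_0:=\sqrt{\varepsilon e^*/\rho}$. Set $\rho''=2\varepsilon e^*/R$, and take $\kappa''$, or $\kappa_1''$ and $\kappa_2''$, small enough that the first entry in \eqref{printed} is the minimum. Then $\Delta=R$, and every solution enters and remains in the set $|e|\le\Delta$ within a time bounded independently of $e_0$.

ii) The same convergence holds for all positive parameters such that $h>0$ on $[\Delta,\infty)$. For constant $\varpi$, no other parameters ensure finite-time convergence to $|e|\le\Delta$ for all initial errors and disturbances.
\end{theorem}

{\bf Proof.}
Part ii) is Theorem~\ref{thm.main} with $R=\Delta$. The choice in i) is possible because the other entries tend to infinity as their parameters tend to zero. For $x\ge R_0$ we have $g(x)>\rho x/e^*\ge\varepsilon/x$, so $h(x)>0$, and ii) applies.
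\QED

This completes the proof of \cite[Theorem 7]{sun24} as it is worded. The radius $R_0$ can be made arbitrarily small through $\varepsilon$, $e^*$ or $\rho$. For $R=R_0$ and $\varepsilon<\rho/(4e^*)$ we have $\rho''<\rho$, so the specified parameters can be taken as parts of the actual gains.

\subsection{Restrictions on the parameters}

The proof in \cite{sun24} allows an arbitrary splitting of the gains into positive parts, such as $\rho=\rho'+\rho''$. With that meaning the theorem is false in all three cases of \eqref{printed}. The error occurs in passing from $V=e^2$ to $\sqrt V$. Division by $2\sqrt V$ turns the term $2\varepsilon$ into $\varepsilon/|e|$, whereas $2\varepsilon$ is kept there.

For a counterexample, let all gains and $e^*$ equal $1$, and let all double-primed parameters equal $1/2$. Take
\[
\gamma_1=\alpha=\delta=\tfrac12,\quad\gamma_2=2,\quad\beta=3,\quad m=1,\quad \varpi\equiv w\equiv1,\quad\varepsilon=10^{-4}.
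\]
Then $\Delta\le4\cdot10^{-4}$. At $x=10^{-3}$, each of the five actions satisfies
\[
g(x)\le x+x^{1/2}+x^2<0.033<\frac1{11}=\frac{\varepsilon}{x+\eta}.
\]
Thus $h(10^{-3})<0$, and \eqref{ers} has a constant solution larger than $10^{-3}>\Delta$.

The failure does not depend on these numbers. Write $p_1=\alpha$ for E4 and $p_1=\gamma_1$ otherwise.

\begin{corollary}\label{cor}
Let $\varpi$ be constant and $p_1>0$, and let $R_*$ be the largest zero of $h$. Every solution, for every admissible disturbance, enters and remains in $|e|\le R$ in finite time if and only if $R>R_*$. As $\varepsilon\to0$ with all other parameters fixed,
\[
R_*\sim(\varepsilon/k)^{1/(1+p_1)},
\]
where $k=\kappa_1$ for \eqref{dp} and $k=\kappa/(e^*)^{p_1}$ for \eqref{pe}.
\end{corollary}

{\bf Proof.}
The zero exists because $h(0^+)=-\varpi$ and $h(x)\to\infty$. The equivalence then follows from Theorem~\ref{thm.main}. Since $R_*<R_0\to0$, the equation $h(R_*)=0$ gives
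\[
R_*\,g(R_*)=\varepsilon\big(1-g(R_*)/\varpi\big)\sim\varepsilon .
\]
Finally, $g(x)\sim kx^{p_1}$ as $x\to0$. For E4, this uses $(\gamma(y)-\alpha)\ln y\to0$.
\QED

With fixed double-primed parameters, \eqref{printed} gives $\Delta=O(\varepsilon)$. Under the assumptions of Corollary~\ref{cor}, every fixed splitting therefore fails for all small $\varepsilon$. A designer who wants that radius $\Delta$ can still obtain it: by Theorem~\ref{thm.source}, it suffices to replace $\varepsilon$ in the compensation by a positive number not exceeding $\rho\Delta^2/e^*$.

\section{ERS analysis with freely split gains}\label{sec.split}

In this section, each gain is split arbitrarily into a positive primed part and a positive double-primed part. We derive radii that are valid for every such splitting and every bound $\varpi$.

\begin{lemma}\label{lem}
Suppose that $g(x)\ge\tilde g(x)+a(x/e^*)^p$ for all $x>0$, where $\tilde g$ is continuous and positive, $a>0$ and $p\ge0$. Then every solution of \eqref{ers} satisfies
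\[
|e(t)|\le e^*\Big(\frac{\varepsilon}{e^*a}\Big)^{1/(1+p)}
\qquad\text{for all }\ t\ge\int_0^\infty\frac{dx}{\tilde g(x)} .
\]
\end{lemma}

{\bf Proof.}
For $x$ at least the stated radius, $a(x/e^*)^p\ge\varepsilon/x$, and hence $h(x)\ge\tilde g(x)$. Apply Theorem~\ref{thm.main}.
\QED

\subsection{Double power-rate laws}

Let $\theta=(1-\gamma_1)/(\gamma_2-\gamma_1)$ and $S=\rho+\kappa_1+\kappa_2$, and let $I$ denote the regularized incomplete Beta function.

\begin{theorem}\label{thm.dp}
With action \eqref{dp}, every solution of \eqref{ers} satisfies
\[
|e(t)|\le\min\Big\{\Big(\frac{\varepsilon}{\rho''}\Big)^{\frac12},\Big(\frac{\varepsilon}{\kappa_1''}\Big)^{\frac1{1+\gamma_1}},\Big(\frac{\varepsilon}{\kappa_2''}\Big)^{\frac1{1+\gamma_2}}\Big\}
\]
for all $t\ge T$. Here
\begin{equation}\label{Tdp}
T=\frac{\pi\csc(\theta\pi)}{\gamma_2-\gamma_1}
\left[\frac{I\big(\frac{\rho+\kappa_2}{S},\theta,1-\theta\big)}{\kappa_1^{1-\theta}(\rho+\kappa_2)^{\theta}}
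+\frac{I\big(\frac{\rho+\kappa_1}{S},1-\theta,\theta\big)}{(\rho+\kappa_1)^{1-\theta}\kappa_2^{\theta}}\right],
\end{equation}
evaluated with the one gain that gives the minimum replaced by its primed part.
\end{theorem}

{\bf Proof.}
Apply Lemma~\ref{lem}, with $\tilde g$ obtained from $g$ by this replacement. It remains to show that $\int_0^\infty dx/g$ is at most \eqref{Tdp} for arbitrary positive gains. We have $g\ge Ax^{\gamma_1}+Bx^{\gamma_2}$, with $(A,B)=(\kappa_1,\rho+\kappa_2)$ on $(0,1]$ and $(A,B)=(\rho+\kappa_1,\kappa_2)$ on $[1,\infty)$. The substitution $v=Bx^{\gamma_2}/(Ax^{\gamma_1}+Bx^{\gamma_2})$ gives
\[
\frac{dx}{Ax^{\gamma_1}+Bx^{\gamma_2}}=\frac{v^{\theta-1}(1-v)^{-\theta}\,dv}{(\gamma_2-\gamma_1)A^{1-\theta}B^\theta}.
\]
Integration over $(0,B/S]$ and $[B/S,1)$, respectively, yields the two terms of \eqref{Tdp}.
\QED

The estimate \eqref{Tdp} and its two-phase derivation are those of \cite[Theorem 2]{sun24}.

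\subsection{Power-exponential laws}

The four exponents are handled together with the constants in Table~\ref{tab}.

\begin{table}[htbp]
\centering
\caption{Constants for the power-exponential laws}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&$p_1$&$p_2$&$c_1$&$c_2$&$\lambda$&$c$\\
\midrule
E1&$\gamma_1$&$\gamma_2$&$1$&$1$&$1$&$1$\\
E2&$\gamma_1$&$\gamma_2$&$\delta^{\gamma_2-\gamma_1}$&$1$&$\delta$&$1$\\
E3&$\gamma_1$&$\gamma_2$&$1$&$(1+\delta)^{\gamma_1-\gamma_2}$&$1+\delta$&$1$\\
E4&$\alpha$&$\frac{\alpha+\beta}2$&$\exp\big(-\frac{\beta-\alpha}{2m\mathrm e}\big)$&$1$&$1$&$c_1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm.pe}
With action \eqref{pe} and any of E1--E4, every solution of \eqref{ers} satisfies
\[
|e(t)|\le e^*\min\Big\{\Big(\frac{\varepsilon}{e^*\rho''}\Big)^{\frac12},\Big(\frac{\varepsilon}{e^*c_1\kappa''}\Big)^{\frac1{1+p_1}},\Big(\frac{\varepsilon}{e^*c_2\kappa''}\Big)^{\frac1{1+p_2}}\Big\}
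\]
for all $t\ge T$. Here
\begin{equation}\label{Tpe}
T=\frac{e^*}{\rho(1-p_1)}\ln\Big(1+\frac{\rho\lambda^{1-p_1}}{c\kappa}\Big)
+\frac{e^*}{\rho(p_2-1)}\ln\Big(1+\frac{\rho\lambda^{1-p_2}}{\kappa}\Big),
\end{equation}
evaluated with the one gain that gives the minimum replaced by its primed part.
\end{theorem}

{\bf Proof.}
We first show that $y^{\gamma(y)}\ge c_jy^{p_j}$ for $j=1,2$ and all $y>0$. The product $(\gamma(y)-p_j)\ln y$ is nonnegative except in the following three situations, and in each it is at least $\ln c_j$:
\begin{itemize}
\item For E2, $j=1$ and $\delta<y<1$, it is at least $(\gamma_2-\gamma_1)\ln\delta$.
\item For E3, $j=2$ and $1<y<1+\delta$, it is at least $(\gamma_1-\gamma_2)\ln(1+\delta)$.
\item For E4, $j=1$ and $y<1$, it is at least $(\beta-\alpha)y^{2m}\ln y\ge-(\beta-\alpha)/(2m\mathrm e)$.
\end{itemize}
For E4 and $j=2$, nonnegativity holds because $\gamma$ is increasing and $\gamma(1)=p_2$. Lemma~\ref{lem} now applies with $(a,p)$ equal to $(\rho'',1)$, $(c_1\kappa'',p_1)$ or $(c_2\kappa'',p_2)$, where $\tilde g$ is $g$ with the corresponding gain replaced by its primed part.

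These bounds and the definitions of the exponents also give $y^{\gamma(y)}\ge cy^{p_1}$ on $(0,\lambda]$ and $y^{\gamma(y)}\ge y^{p_2}$ on $[\lambda,\infty)$. For arbitrary positive gains, therefore,
\[
\int_0^\infty\frac{dx}{g(x)}\le e^*\int_0^\lambda\frac{dy}{\rho y+c\kappa y^{p_1}}+e^*\int_\lambda^\infty\frac{dy}{\rho y+\kappa y^{p_2}} .
\]
The substitutions $u=y^{1-p_j}$ evaluate the right-hand side as \eqref{Tpe}.
\QED

For E1--E3, \eqref{Tpe} coincides with the uniform bounds from \cite[Theorems 4 and 5]{sun24}. For E4, it is at most the bound of \cite[Theorem 6]{sun24}. The minimization of $y^{2m}\ln y$ is taken from the proof of that theorem, and a similar estimate appears in \cite{moulay22}. For constant $\varpi$ and $p_1>0$, Corollary~\ref{cor} shows that the radii in Theorems~\ref{thm.dp} and~\ref{thm.pe} have the optimal order as $\varepsilon\to0$.

\section{Conclusion}

The robustness theorem of \cite{sun24} has been obtained, with its parameters specified, from the single inequality \eqref{key}. For a constant disturbance bound that inequality is attained, so it identifies all admissible parameters and the worst-case convergence time. The original radii are not valid for arbitrary splittings of the gains. Theorems~\ref{thm.dp} and~\ref{thm.pe} provide radii that are, with time estimates no larger than the original ones.

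\begin{thebibliography}{9}

\bibitem{zhang02}
Y. Zhang, D. Jiang, J. Wang, A recurrent neural network for solving Sylvester equation with time-varying coefficients, IEEE Trans. Neural Netw. 13 (2002) 1053--1063.

\bibitem{haimo86}
V. T. Haimo, Finite time controllers, SIAM J. Control Optim. 24 (1986) 760--770.

\bibitem{polyakov12}
A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Autom. Control 57 (2012) 2106--2110.

\bibitem{aldana19}
R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Jim\'enez-Rodr\'iguez, J. D. S\'anchez-Torres, M. Defoort, Enhancing the settling time estimation of a class of fixed-time stable systems, Int. J. Robust Nonlinear Control (2019), doi:10.1002/rnc.4600.

\bibitem{moulay22}
E. Moulay, V. L\'echapp\'e, E. Bernuau, F. Plestan, Robust fixed-time stability: Application to sliding-mode control, IEEE Trans. Autom. Control 67 (2022) 1061--1066.

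\bibitem{corless81}
M. Corless, G. Leitmann, Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems, IEEE Trans. Autom. Control 26 (1981) 1139--1144.

\bibitem{khalil02}
H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{vu26}
T. D. Vu, M. N. Bach, M. Doan, Event-triggered practical fixed-time integral reinforcement learning for unknown nonlinear systems, arXiv:2610.00800, 2026.

\bibitem{sun24}
M. Sun, X. Li, H. Wang, Constructive RNNs: An error-recurrence perspective on time-variant zero finding problem solving under uncertainty, arXiv:2411.07570, 2024.

\end{thebibliography}
\end{document}
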